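\documentclass[10pt, journal, final, twocolumn]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\FRDE}{\mathcal{FRDE}}

\begin{document}
\title{A Short Proof of Resilience for\\ Flag Raising Distributed Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Kar, and Moura proved that their Flag Raising Distributed Estimator ($\FRDE$) either detects an attack or is almost surely consistent, provided that the normally behaving agents are connected and globally observable. This paper gives a shorter proof that requires no analysis of the consensus dynamics. If no flag is raised, then the detection rule itself forces the normally behaving agents to agree, up to a vanishing error. Each of their estimates then follows a perturbed gradient iteration for their pooled measurements, and observability makes this iteration a contraction. The proof is self-contained and attains the exact worst-case exponent of convergence. We also include proofs of the false alarm bound and of the necessity of global observability.
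\end{abstract}

\section{Introduction}\label{sect: intro}
In sensor networks, power systems, and robotic teams, agents often need a parameter that none of them can observe alone. Consensus+innovations algorithms~\cite{KMR} recover it by having each agent repeatedly correct its estimate using its own data and the messages of its neighbors. An agent that lies in its messages can therefore mislead the whole network.

The Flag Raising Distributed Estimator ($\FRDE$) of Chen, Kar, and Moura~\cite{CKM} counters such agents with a local test: an agent raises a flag when a message is farther from its own estimate than a threshold $\gamma_t$, which decays like $t^{-\tau}$. The main theorem of~\cite{CKM} (Theorem~2 there) says that an attack cannot both pass this test and prevent consistency, as long as the normally behaving agents are connected and globally observable.

How much must one know about the network dynamics to prove this theorem? We show that one needs to know nothing about how the agents reach agreement. Unless a flag is raised, the test certifies that they have reached it.

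\subsection{Literature Review}
The study of agents that send arbitrary messages goes back to the Byzantine Generals Problem~\cite{Lamport}. In distributed estimation, references~\cite{Mitra} and~\cite{Su} cope with such agents by filtering the received messages. In contrast, $\FRDE$ uses every message and promises either consistency or an alarm. The survey~\cite{Survey} describes this guarantee, and~\cite{Valid} studies a guarantee of a similar type for decentralized learning.

The closest work is the proof in~\cite{CKM}, which is, to our knowledge, the only previous proof of the theorem. It uses the threshold to bound the messages of the adversarial agents, and it stacks the errors of the remaining agents into one linear system, whose matrix combines a subgraph Laplacian with the sensing matrices. Four lemmas of~\cite{CKM} control this system. Lemma~1 shows that matrices of this form are positive definite. Lemma~6 passes an upper eigenvalue bound from the network to the subgraph, using a block partition and Weyl's inequality. Lemma~5 treats the noise, using supermartingale convergence, Fatou's lemma, and a second moment recursion. Lemma~4, quoted from earlier work, treats time-varying scalar recursions.

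Averaging the agents' updates, as we do below, is a standard device in the analysis of consensus+innovations algorithms~\cite{KMR}. References~\cite{SIU} and~\cite{SAGE} use it for other estimators, designed for sensor attacks. These analyses must also prove that the agents approach their average, which they do through the spectrum of the Laplacian. Our argument has no such step.

\subsection{Summary of Contributions}
Our observation is that the threshold, which~\cite{CKM} applies to adversarial messages, also bounds the messages that normally behaving agents send to \emph{each other}. In the absence of flags, the entire consensus term is therefore negligible, and all of these agents have nearly the same error. Averaging their updates gives a single recursion in the parameter space, and global observability is exactly what makes it contract.

The stacked system and both of its spectral lemmas thus drop out of the proof of the main theorem. Two elementary facts remain, and we prove each in a few lines. One is a scalar recursion with a constant coefficient. The other is the classical H\'ajek--R\'enyi inequality~\cite{HR}, which makes martingale convergence unnecessary. We assume no result of~\cite{CKM}. The conclusion is slightly stronger than the original: the error is $O(t^{-\tau})$, which is sharp, whereas~\cite{CKM} states $o(t^{-\tau_0})$ for every $\tau_0<\tau$.

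For completeness, we also prove the two companion results of~\cite{CKM}, on performance without adversaries and on the necessity of observability. For these we follow the ideas of~\cite{CKM}. The proof of the main theorem does not depend on them.

Section~\ref{sect: background} sets up the model, and Section~\ref{sect: main} recalls the algorithm. Section~\ref{sect: analysis} contains the results and their proofs, with the main theorem in Section~\ref{sect: adv}. Section~\ref{sect: examples} works out two examples, and Section~\ref{sect: conclusion} concludes. The two lemmas are proved in the appendix.

\section{Background}\label{sect: background}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $I$ for an identity matrix, $\otimes$ for the Kronecker product, and $A \preceq B$ when $B-A$ is positive semidefinite. For a sequence of vectors, $u(t) = O(t^{-s})$ means that $\sup_{t \geq 1} t^s \norm{u(t)} < \infty$. For random sequences, this is a statement about one sample path, and the supremum may depend on the path. We abbreviate ``almost surely'' as a.s.

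\subsection{Sensing and Communication Model}
The model is that of~\cite{CKM}. Agents $V = \{1, \dots, N\}$ communicate over a simple undirected graph $G$ with Laplacian $L$. The set of neighbors of $n$ is $\Omega_n$, and the subgraph induced by $\mathcal{X} \subseteq V$ is $G_{\mathcal{X}}$. At time $t = 0, 1, \dots$, agent $n$ observes
\begin{equation}\label{eqn: sensing}
	y_n(t) = H_n \theta^* + w_n(t),
\end{equation}
where $\theta^* \in \mathbb{R}^M$ is deterministic and unknown.

\begin{assumption}\label{ass: noise}
	For each $n$, the sequence $\{w_n(t)\}$ is independent and identically distributed (i.i.d.), with mean zero and finite covariance $\Sigma_n$. The sequences of different agents are independent.
\end{assumption}
\begin{assumption}\label{ass: bounds}
	We have $\norm{H_n} \leq 1$ for all $n$, and $\norm{\theta^*} \leq \eta$ for a known constant $\eta$.
\end{assumption}
\begin{definition}\label{def: observable}
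	The graph $G_{\mathcal{X}}$ is globally observable if $\sum_{n \in \mathcal{X}} H_n^T H_n$ is invertible.
\end{definition}

\subsection{Threat Model}
The set $V$ is the disjoint union of a nonempty set $\mathcal{N}$ of normally behaving (or \emph{normal}) agents and a set $\mathcal{A}$ of adversarial agents. Normal agents follow the algorithm and do not know this partition. Adversarial agents know $\theta^*$, $G$, and the partition, and they may collude. At each time, they may send any vector in $\mathbb{R}^M$ to each neighbor, with different vectors for different neighbors.

\section{Distributed Estimation and Adversary Detection}\label{sect: main}
We recall the algorithm of~\cite{CKM} and the conditions on its parameters.

\subsection{$\FRDE$ Algorithm}
Each normal agent $n$ starts from the estimate $x_n(0) = 0$ with its flag lowered. Let $m_{l,n}^t$ be the message that $l$ sends to $n$ at time $t$. An iteration has three steps.

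\underline{Message Passing}: Agent $n$ sends $m_{n,l}^t = x_n(t)$ to every $l \in \Omega_n$.

\underline{Estimate Update}: With $\overline{y}_n(t) = \frac{1}{t+1}\sum_{j=0}^t y_n(j)$, agent $n$ computes
\begin{equation}\label{eqn: update}
\begin{split}
	x_n(t+1) ={}& x_n(t) - \beta \sum_{l \in \Omega_n} \left( x_n(t) - m_{l,n}^t \right) \\
	&+ \alpha H_n^T \left( \overline{y}_n(t) - H_n x_n(t) \right).
\end{split}
\end{equation}

\underline{Adversary Detection}: Agent $n$ permanently raises its flag, declaring an attack, unless
\begin{equation}\label{eqn: test}
	\norm{x_n(t) - m_{l,n}^t} \leq \gamma_t \quad \text{for all } l \in \Omega_n.
\end{equation}
The threshold is given by $\gamma_0 = 2\eta\sqrt{N}$ and
\begin{equation}\label{eqn: gamma}
	\gamma_{t+1} = (1 - r_1)\gamma_t + \frac{2\alpha K}{(t+1)^{\tau}}.
\end{equation}

\subsection{Parameter Conditions}
Let $D_H = \blkdiag(H_1, \dots, H_N)$ and
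\[
	J = \beta (L \otimes I) + \alpha D_H^T D_H.
\]
As in the theorems of~\cite{CKM}, we assume that $\alpha, \beta, K, r_1 > 0$, that $0 < \tau < \frac{1}{2}$, and that
\begin{equation}\label{eqn: cond}
	r_1 I \preceq J \preceq I.
\end{equation}
In particular, $0 \leq 1 - r_1 < 1$. The $n$th diagonal block of $J$ is $\beta \lvert \Omega_n \rvert I + \alpha H_n^T H_n$, so~\eqref{eqn: cond} also gives
\begin{equation}\label{eqn: localStep}
	\alpha H_n^T H_n \preceq I \quad \text{for all } n.
\end{equation}
Reference~\cite{CKM} assumes that $G$ is connected and globally observable in order to select such parameters. We do not use these two assumptions separately.

\section{Performance Analysis of $\FRDE$}\label{sect: analysis}
Let $e_n(t) = x_n(t) - \theta^*$ and $\overline{w}_n(t) = \frac{1}{t+1} \sum_{j=0}^t w_n(j)$. Since $\overline{y}_n(t) = H_n\theta^* + \overline{w}_n(t)$, the update of a normal agent reads
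\begin{equation}\label{eqn: error}
\begin{split}
	e_n(t+1) ={}& \left( I - \alpha H_n^T H_n \right) e_n(t) + \alpha H_n^T \overline{w}_n(t) \\
	&- \beta \sum_{l \in \Omega_n} \left( x_n(t) - m_{l,n}^t \right).
\end{split}
\end{equation}
For $0 \leq s < \frac{1}{2}$, define $\zeta(s) = \sum_{j=1}^\infty j^{-2(1-s)} < \infty$. The analysis rests on two standard lemmas.

\begin{lemma}\label{lem: recursion}
	Let $0 \leq \rho < 1$ and $s \geq 0$. If $a_t \geq 0$ and $a_{t+1} \leq \rho a_t + O(t^{-s})$, then $a_t = O(t^{-s})$.
\end{lemma}

\begin{lemma}[H\'ajek--R\'enyi~\cite{HR}]\label{lem: noise}
	Let $w_0, w_1, \dots$ be i.i.d.\ random vectors with mean zero and $\psi = \mathbb{E}\norm{w_0}^2 < \infty$. For $0 \leq s < \frac{1}{2}$, let
	\[
		\kappa_s = \sup_{t \geq 0}\, (t+1)^s \Big\lVert \frac{1}{t+1} \sum_{j=0}^t w_j \Big\rVert.
	\]
	Then $\mathbb{P}(\kappa_s > \lambda) \leq \psi \zeta(s) / \lambda^2$ for every $\lambda > 0$. In particular, letting $\lambda \to \infty$, we have $\kappa_s < \infty$ a.s.
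\end{lemma}
\noindent Both proofs are in the appendix.

\subsection{Performance with No Adversarial Agents}
Let $P_{FA}(\theta)$ be the probability that some agent ever raises its flag when $\mathcal{A} = \emptyset$ and the true parameter is $\theta$. Let $\Psi = \sum_{n=1}^N \trace(\Sigma_n)$.

\begin{theorem}\label{thm: regular}
	Suppose that $\mathcal{A} = \emptyset$. For every $0 \leq \tau_0 < \frac{1}{2}$ and $n \in V$, we have $(t+1)^{\tau_0} \norm{x_n(t) - \theta^*} \to 0$ a.s. Furthermore,
	\begin{equation}\label{eqn: falseAlarm}
		P_{FA}(\theta^*) \leq \frac{\Psi \zeta(\tau)}{2K^2}.
	\end{equation}
\end{theorem}
\noindent This is Theorem~1 of~\cite{CKM}, with the false alarm bound halved.

\begin{IEEEproof}
Stack the vectors $e_n(t)$ into $\mathbf{e}_t$ and the vectors $\overline{w}_n(t)$ into $\overline{\mathbf{w}}_t$. Define $\kappa_s$ by applying Lemma~\ref{lem: noise} to the stacked noise, for which $\psi = \Psi$. Since all messages are truthful, \eqref{eqn: error} becomes $\mathbf{e}_{t+1} = (I - J)\mathbf{e}_t + \alpha D_H^T \overline{\mathbf{w}}_t$. By~\eqref{eqn: cond} and $\norm{D_H} \leq 1$,
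\begin{equation}\label{eqn: regularBound}
	\norm{\mathbf{e}_{t+1}} \leq (1 - r_1) \norm{\mathbf{e}_t} + \frac{\alpha \kappa_s}{(t+1)^s}
\end{equation}
for $0 \leq s < \frac{1}{2}$. Lemmas~\ref{lem: recursion} and~\ref{lem: noise} give $\mathbf{e}_t = O(t^{-s})$ a.s., and any $s \in (\tau_0, \frac{1}{2})$ yields the first claim.

Now suppose that $\kappa_\tau \leq \sqrt{2}K$. We have $\sqrt{2}\norm{\mathbf{e}_0} \leq \gamma_0$, so comparing~\eqref{eqn: gamma} with~\eqref{eqn: regularBound} for $s = \tau$ gives $\sqrt{2}\norm{\mathbf{e}_t} \leq \gamma_t$ for all $t$, by induction. For $n \neq l$,
\[
	\norm{x_n(t) - x_l(t)} \leq \norm{e_n(t)} + \norm{e_l(t)} \leq \sqrt{2}\norm{\mathbf{e}_t},
\]
so no flag is raised. Hence $P_{FA}(\theta^*) \leq \mathbb{P}(\kappa_\tau > \sqrt{2}K)$, and Lemma~\ref{lem: noise} gives~\eqref{eqn: falseAlarm}.
\end{IEEEproof}

\subsection{Performance with Adversarial Agents}\label{sect: adv}
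We first record that the normal agents cannot do without observability.

\begin{proposition}\label{prop: attack}
	Suppose that $\norm{\theta^*} < \eta$ and that $G_{\mathcal{N}}$ is not globally observable. There are a vector $\overline{\theta} \neq \theta^*$ with $\lVert \overline{\theta} \rVert \leq \eta$ and an attack under which
	\[
		(t+1)^{\tau_0} \lVert x_n(t) - \overline{\theta} \rVert \to 0 \quad \text{a.s.}
	\]
	for all $n \in \mathcal{N}$ and $0 \leq \tau_0 < \frac{1}{2}$, while the probability that a normal agent ever raises its flag is at most $P_{FA}(\overline{\theta}) \leq \Psi\zeta(\tau)/(2K^2)$.
\end{proposition}
\noindent This is Proposition~1 of~\cite{CKM}. That reference does not display the dependence of $P_{FA}$ on the parameter. Its argument, which we follow, compares the attack with an attack-free run at $\overline{\theta}$.

\begin{IEEEproof}
Choose $\mu \neq 0$ in the null space of $\sum_{n \in \mathcal{N}} H_n^T H_n$, small enough that $\overline{\theta} = \theta^* + \mu$ has norm at most $\eta$. Then $H_n \mu = 0$ for all $n \in \mathcal{N}$. Let each $l \in \mathcal{A}$ pass messages and update its estimate as a normal agent would, but with the data $y_l(t) + H_l \mu$. Every agent $n \in V$ now processes $H_n \overline{\theta} + w_n(t)$. The estimates and messages are thus those of the attack-free run with parameter $\overline{\theta}$, to which Theorem~\ref{thm: regular} applies.
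\end{IEEEproof}

We come to the main theorem.

\begin{theorem}\label{thm: resilient}
	Suppose that $G_{\mathcal{N}}$ is connected and globally observable. There is an event of probability one, determined by the noise of the normal agents alone, on which the following holds for every sequence of adversarial messages. If no normal agent ever raises its flag, then, for all $n \in \mathcal{N}$,
	\begin{equation}\label{eqn: rate}
		\norm{x_n(t) - \theta^*} = O(t^{-\tau}).
	\end{equation}
	In particular, $(t+1)^{\tau_0} \norm{x_n(t) - \theta^*} \to 0$ for every $0 \leq \tau_0 < \tau$.
\end{theorem}
\noindent The last assertion is the conclusion of Theorem~2 of~\cite{CKM}. Since the exceptional null set does not depend on the attack, the theorem even covers adversaries who know all of the noise in advance.

\begin{IEEEproof}
Write $u(t) \approx v(t)$ if $u(t) - v(t) = O(t^{-\tau})$. This equivalence relation is preserved by finite sums, by multiplication by a fixed matrix, and by the shift $t \mapsto t+1$. By Lemma~\ref{lem: noise}, with probability one, $\overline{w}_n(t) \approx 0$ for all $n \in \mathcal{N}$. Fix a sample path in this event and any adversarial messages for which no normal agent raises its flag.

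Lemma~\ref{lem: recursion}, applied to~\eqref{eqn: gamma}, gives $\gamma_t \approx 0$. Since the test~\eqref{eqn: test} never fails,
\begin{equation}\label{eqn: key}
	m_{l,n}^t \approx x_n(t) \quad \text{for all } n \in \mathcal{N},\ l \in \Omega_n.
\end{equation}
We use~\eqref{eqn: key} twice. First, it removes the consensus term from~\eqref{eqn: error}, leaving
\begin{equation}\label{eqn: local}
	e_n(t+1) \approx \left( I - \alpha H_n^T H_n \right) e_n(t), \quad n \in \mathcal{N}.
\end{equation}
Second, it says that $e_l(t) \approx e_n(t)$ for adjacent normal agents, and hence, by connectivity, for any two normal agents. Fix $k \in \mathcal{N}$. We may replace $e_n$ by $e_k$ on both sides of~\eqref{eqn: local} and then average over $n \in \mathcal{N}$, which gives
\begin{equation}\label{eqn: pooled}
	e_k(t+1) \approx (I - \alpha Q)\, e_k(t), \quad Q = \frac{1}{\lvert \mathcal{N} \rvert} \sum_{n \in \mathcal{N}} H_n^T H_n.
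\end{equation}
The matrix $\alpha Q$ is positive semidefinite, is invertible by global observability, and satisfies $\alpha Q \preceq I$ by~\eqref{eqn: localStep}. Therefore $\norm{I - \alpha Q} < 1$. Taking norms in~\eqref{eqn: pooled} and applying Lemma~\ref{lem: recursion} gives $e_k(t) \approx 0$, which is~\eqref{eqn: rate}.
\end{IEEEproof}

Under the standing assumption of~\cite{CKM} that $G_{\mathcal{N}}$ is connected, Theorem~\ref{thm: resilient} and Proposition~\ref{prop: attack} show that global observability of $G_{\mathcal{N}}$ is necessary and sufficient for the guarantee of detection or consistency. If $G_{\mathcal{N}}$ is disconnected, then Theorem~\ref{thm: resilient} applies to each globally observable component, by treating all other agents as adversarial.

The proof uses~\eqref{eqn: cond} only to obtain $r_1 \leq 1$ and $\norm{I - \alpha Q} < 1$. Theorem~\ref{thm: resilient} therefore remains true for every $\beta$, every $0 < r_1 \leq 1$, and every $0 < \alpha < 2/\lambda_{\max}(Q)$. It also remains true for directed links, with $\Omega_n$ the set of agents from which $n$ receives, provided that $G_{\mathcal{N}}$ is connected when directions are ignored. We do not claim the false alarm bound in these wider settings.

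\section{Examples}\label{sect: examples}
In both examples, $M = 1$, $H_n = 1$ for all $n$, and there is no noise.

\subsection{Sharpness of the Rate}
Let $G$ be a single edge between a normal agent $1$ and an adversarial agent $2$. Take $\theta^* = 0$ and $\alpha = \beta = r_1 = \frac{1}{4}$. The eigenvalues of $J$ are $\frac{1}{4}$ and $\frac{3}{4}$, so~\eqref{eqn: cond} holds. If agent $2$ sends $x_1(t) + \gamma_t$ at each time, then agent $1$ never raises its flag, and
\[
	x_1(t+1) = \tfrac{3}{4} x_1(t) + \tfrac{1}{4} \gamma_t.
\]
Here $x_1(t) \geq 0$, and~\eqref{eqn: gamma} gives $\gamma_t \geq \frac{K}{2} t^{-\tau}$ for $t \geq 1$. Thus $x_1(t+1) \geq \frac{K}{8} t^{-\tau}$ for $t \geq 1$, and~\eqref{eqn: rate} cannot be improved to $o(t^{-\tau})$.

\subsection{Unstable Consensus Dynamics}
Let $G$ be a triangle with $\mathcal{N} = \{1, 2\}$. Take $\alpha = \frac{1}{2}$, $\beta = 1$, and any $0 < r_1 \leq 1$, so that~\eqref{eqn: cond} fails. The stacked system of the normal agents studied in~\cite{CKM} has the matrix $(1-\alpha)I - \beta L_{\mathcal{N}}$, where $L_{\mathcal{N}}$ is the Laplacian of $G_{\mathcal{N}}$. Its eigenvalues are $\frac{1}{2}$ and $-\frac{3}{2}$, so it is unstable. Nevertheless, $\norm{I - \alpha Q} = \frac{1}{2}$, and our proof shows that every run without a flag satisfies~\eqref{eqn: rate}. Such runs exist: if agent $3$ sends $x_1(t) + \gamma_t$ to both neighbors, then $x_1(t) = x_2(t)$ for all $t$ and~\eqref{eqn: test} always holds. Thus the contraction property that the original proof establishes is not needed for the conclusion.

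\section{Conclusion}\label{sect: conclusion}
We have given a short, self-contained proof of the resilience theorem for $\FRDE$. The detection rule supplies agreement along edges, connectivity extends it to all normal agents, and observability makes their common error contract. The spectrum of the network matters for keeping false alarms rare, but it plays no part in showing that an undetected attack leaves the estimates consistent.

\appendix
\subsection{Proof of Lemma~\ref{lem: recursion}}
\begin{IEEEproof}
Let $b_t = t^s a_t$, and fix $\rho' \in (\rho, 1)$. Since $(1 + 1/t)^s \to 1$, there are $t_0 \geq 1$ and $C \geq 0$ such that $b_{t+1} \leq \rho' b_t + C$ for all $t \geq t_0$. By induction, $b_t \leq \max\{b_{t_0}, C/(1-\rho')\}$ for all $t \geq t_0$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem: noise}}
This is the classical stopping argument; see~\cite{HR, Chow}, and see~\cite{Fazekas} for the use of such inequalities to obtain rates in the strong law of large numbers.

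\begin{IEEEproof}
Let $S_0 = 0$, and, for $k \geq 1$, let $S_k = w_0 + \dots + w_{k-1}$, $c_k = k^{-2(1-s)}$, and
\[
	d_k = \norm{S_k}^2 - \norm{S_{k-1}}^2 = 2 S_{k-1}^T w_{k-1} + \norm{w_{k-1}}^2.
\]
Because $c_k$ is decreasing, induction on $k$ gives $c_k \norm{S_k}^2 \leq \sum_{j=1}^k c_j d_j$. Let $\nu$ be the first $k \geq 1$ with $c_k \norm{S_k}^2 > \lambda^2$, so that $\{\kappa_s > \lambda\} = \{\nu < \infty\}$. For an integer $m \geq 1$, taking $k = \min(\nu, m)$ gives
\[
	\lambda^2\, \mathbf{1}_{\{\nu \leq m\}} \leq \sum_{j=1}^m c_j d_j\, \mathbf{1}_{\{\nu \geq j\}}.
\]
The vector $S_{j-1}$ and the event $\{\nu \geq j\}$ are determined by $w_0, \dots, w_{j-2}$, which are independent of $w_{j-1}$. Hence $\mathbb{E}[d_j \mathbf{1}_{\{\nu \geq j\}}] = \psi\, \mathbb{P}(\nu \geq j) \leq \psi$. Taking expectations yields $\lambda^2\, \mathbb{P}(\nu \leq m) \leq \psi \zeta(s)$, and we let $m \to \infty$.
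\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{KMR} S.~Kar, J.~M.~F. Moura, and K.~Ramanan, ``Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp.~3575--3605, 2012.

\bibitem{CKM} Y.~Chen, S.~Kar, and J.~M.~F. Moura, ``Resilient distributed estimation through adversary detection,'' arXiv:1701.00878, 2017.

\bibitem{Lamport} L.~Lamport, R.~Shostak, and M.~Pease, ``The Byzantine generals problem,'' \emph{ACM Trans. Program. Lang. Syst.}, vol.~4, no.~3, pp.~382--401, 1982.

\bibitem{Mitra} A.~Mitra and S.~Sundaram, ``Byzantine-resilient distributed observers for LTI systems,'' arXiv:1802.09651, 2018.

\bibitem{Su} L.~Su and S.~Shahrampour, ``Finite-time guarantees for Byzantine-resilient distributed state estimation with noisy measurements,'' arXiv:1810.10086, 2018.

\bibitem{Survey} Y.~Chen, S.~Kar, and J.~M.~F. Moura, ``The Internet of Things: Secure distributed inference,'' arXiv:1806.09199, 2018.

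\bibitem{Valid} M.~Bakshi, S.~Ghasvarianjahromi, Y.~Yakimenka, A.~Beemer, O.~Kosut, and J.~Kliewer, ``VALID: A validated algorithm for learning in decentralized networks with possible adversarial presence,'' arXiv:2405.07316, 2024.

\bibitem{SIU} Y.~Chen, S.~Kar, and J.~M.~F. Moura, ``Resilient distributed estimation: Sensor attacks,'' arXiv:1709.06156, 2017.

\bibitem{SAGE} Y.~Chen, S.~Kar, and J.~M.~F. Moura, ``Resilient distributed parameter estimation with heterogeneous data,'' arXiv:1812.08902, 2018.

\bibitem{HR} J.~H\'ajek and A.~R\'enyi, ``Generalization of an inequality of Kolmogorov,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~6, pp.~281--283, 1955.

\bibitem{Chow} Y.~S. Chow, ``A martingale inequality and the law of large numbers,'' \emph{Proc. Amer. Math. Soc.}, vol.~11, pp.~107--111, 1960.

\bibitem{Fazekas} I.~Fazekas, ``On a general approach to the strong laws of large numbers,'' arXiv:1406.2883, 2014.

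\end{thebibliography}

\end{document}
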